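# A short proof that the two steps of the Chemical Baum-Welch Algorithm separately converge exponentially fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chemical Baum-Welch Algorithm of Singh, Wiuf, Behera and Gopalkrishnan is a reaction network scheme for fitting a Hidden Markov Model to an observed sequence. We give short, self-contained proofs of their four theorems about it. Two compare fixed points. The other two say that the Expectation and Maximization subnetworks each converge exponentially fast when the other is held at positive concentrations. One scalar inequality for a sum of absolute errors replaces the elimination of conservation laws, spectral theory and matrix exponentials of the original convergence proof. We allow all permissible rate constants, zero initial probabilities and unobserved symbols. When the scheme's distinguished hidden state has positive initial probability and the initial concentrations are positive, we also obtain an explicit rate for the Expectation step.

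## 1 Introduction

A molecular system that learns from a sequence of signals has to carry out statistics by chemical means. Singh, Wiuf, Behera and Gopalkrishnan [1] showed how to do this for Hidden Markov Models (HMMs), by turning the Baum-Welch algorithm into a reaction network.

The substantial part of their analysis is the proof of exponential convergence. It treats each component of the network as a general strongly connected monomolecular system and studies its spectrum. But each component is a star, and **in a star every species feeds directly into the center**. Surpluses and deficits cancel there, so the sum of the absolute errors decays, apart from a term caused by errors in the catalysts. Checking this takes only a comparison of signs. The paper proceeds as follows.

1. Sections 2 and 3 describe the algorithm by one table and the network by one differential equation.
2. Theorem 1 shows that Baum-Welch fixed points are fixed points of the network. Theorem 2 gives the converse for positive fixed points, up to scale as in [1], and exactly for normalized concentrations.
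3. Theorems 3 and 4 show that each of the two steps converges exponentially fast when the other is held at a positive point. They include the cases where a zero initial probability or an unobserved symbol destroys the strong connectivity assumed in the proof in [1].
4. The same theorems identify the limits with the rescaled Baum-Welch values, for positive initial concentrations. This requires the distinguished hidden state to have positive initial probability and the distinguished symbol to be observed.
5. Examples 1 and 2 show that the normalization and these last two conditions cannot simply be dropped.

The theorems are numbered as in [1]. Their proofs, in Appendix A, use no result from [1] and no theorem about Markov chains.

## 2 Hidden Markov Models and the Baum-Welch Algorithm

An **HMM** $(H,V,\theta,\psi,\pi)$ has finite sets $H$ of hidden states and $V$ of visible symbols, row-stochastic matrices $\theta\in\mathbb R_{\ge0}^{H\times H}$ and $\psi\in\mathbb R_{\ge0}^{H\times V}$, and a probability vector $\pi$ on $H$. Fix an observed sequence $(v_1,\dots,v_L)\in V^L$. The **mass** of a nonnegative vector $x$ is $|x|=\sum_i x_i$.

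We group the variables of the algorithm into vectors called **blocks**. Each block has a **target** $c$, a vector of the same size whose entries are polynomials in the other variables. Below, $g,h\in H$ and $w\in V$.

| Step | Block | Entries of the target |
|---|---|---|
| E | $\alpha_1$ | $c_h=\pi_h\psi_{hv_1}$ |
| E | $\alpha_l,\ 1<l\le L$ | $c_h=\sum_g\alpha_{l-1,g}\theta_{gh}\psi_{hv_l}$ |
| E | $\beta_l,\ 1\le l<L$ | $c_h=\sum_g\theta_{hg}\psi_{gv_{l+1}}\beta_{l+1,g}$ |
| E | $\gamma_l,\ 1\le l\le L$ | $c_h=\alpha_{lh}\beta_{lh}$ |
| E | $\xi_l,\ 1\le l<L$ | $c_{gh}=\alpha_{lg}\theta_{gh}\psi_{hv_{l+1}}\beta_{l+1,h}$ |
| M | $\theta_g$ | $c_h=\sum_{l<L}\xi_{lgh}$ |
| M | $\psi_h$ | $c_w=\sum_{l:\,v_l=w}\gamma_{lh}$ |

The **Baum-Welch algorithm** puts $\beta_L=(1,\dots,1)$. It updates each $\alpha$ or $\beta$ block to $c$, and every other block to $c/|c|$. The **E step** makes these updates in the order

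$$
\alpha_1,\dots,\alpha_L,\quad \beta_{L-1},\dots,\beta_1,\quad \gamma_1,\dots,\gamma_L,\quad \xi_1,\dots,\xi_{L-1}. \tag{1}
$$

The **M step** then updates $\theta$ and $\psi$. A **fixed point** is a nonnegative point at which every update is defined and changes nothing.

For $\xi_l$, the denominator $|c|$ is written in [1] as $\sum_g\alpha_{lg}\beta_{lg}$, which is the same number by the third row. If $L=1$ there are no transitions to count, so we omit the $\theta$ row and keep $\theta$ constant.

**Remark 1.** Fix $\theta$ and $\psi$. The table shows that the target of a block in (1) depends only on $\beta_L$ and on earlier blocks. Multiplying each of those vectors by a positive number multiplies the target by a positive number.

## 3 Chemical Baum-Welch Algorithm

### 3.1 Reaction Networks

Under **mass-action kinetics**, a reaction runs at a speed equal to its rate constant times the product of its reactants' concentrations. We only need reactions $X+C\to Y+C$, which turn one molecule of $X$ into one of $Y$ in the presence of a set $C$ of catalysts. We use the same symbol for a species and its concentration, and identify a monomial with the set of species appearing in it.

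### 3.2 Baum-Welch Reaction Network

Choose $h^*\in H$ and $v^*\in V$. The **center** of a block, written $*$, is the index $(h^*,h^*)$ for $\xi_l$, the index $v^*$ for $\psi_h$, and the index $h^*$ otherwise. The remaining indices are **leaves**.

The sequence is stored in species $E_{lw}$, with concentration $1$ if $w=v_l$ and $0$ otherwise. In the table, rewrite $\psi_{hv_l}$ as $\sum_w\psi_{hw}E_{lw}$, and the last row as $\sum_l\gamma_{lh}E_{lw}$. For each block $x$ and leaf $i$, the network has the reactions

$$
\begin{aligned}
x_*+C&\longrightarrow x_i+C &&\text{for each monomial } C \text{ of } c_i,\\
x_i+C&\longrightarrow x_*+C &&\text{for each monomial } C \text{ of } c_*.
\end{aligned}
$$

This is the network of [1, Table 1], and our blocks are its "flowers". We read the catalyst $\beta_{l+1,g}$ in the $\xi$ reactions there as $\beta_{l+1,h}$, and include $l=L$ in the $\gamma$ and $\psi$ reactions, as the update formulas require.

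The species $\pi_h$, $E_{lw}$ and $\beta_{Lh}$ never change. All the $\beta_{Lh}$ are given one common positive value.

Rate constants are **permissible** if all the reactions belonging to a leaf $i$ of a block share one constant $k_i>0$. Different leaves and blocks may have different constants. The **Chemical Baum-Welch Algorithm** is the resulting mass-action system. In every block it reads

$$
\dot x_i=k_i\,(c_i x_*-c_* x_i)\quad(i\ne *),\qquad \dot x_*=-\sum_{i\ne *}\dot x_i. \tag{2}
$$

Concentrations stay nonnegative, since each term that consumes a species contains its concentration as a factor. The mass of each block is conserved. Hence solutions are bounded and exist for all $t\ge0$.

## 4 Analysis

Fix any permissible rate constants, and let $\kappa>0$ be a lower bound for them. A point is **positive** if all entries of all its blocks are positive. The first two theorems are proved in Appendix A.1.

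**Theorem 1.** *Each fixed point of the Baum-Welch algorithm is a fixed point of the Chemical Baum-Welch Algorithm.*

**Theorem 2.** *Each positive fixed point of the Chemical Baum-Welch Algorithm is a Baum-Welch fixed point up to scale: every block is a positive multiple of its Baum-Welch update. If all the blocks $\gamma_l,\xi_l,\theta_g,\psi_h$ have mass $1$, then rescaling the vectors $\alpha_l,\beta_l$ gives an exact Baum-Welch fixed point.*

The first assertion is the sense in which Theorem 2 is established in [1]. Example 1 explains why the second needs a condition on masses.

A function $x(t)$ **converges exponentially fast** if $x(t)=a+O(e^{-\rho t})$ for some vector $a$ and some $\rho>0$. We write $\bar c$ for the limit of a target. The next two theorems are proved in Appendix A.2.

**Theorem 3.** *Hold $\theta$ and $\psi$ at positive values. From any nonnegative initial condition, the species $\alpha,\beta,\gamma,\xi$ converge exponentially fast to an equilibrium.*

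*If also $\pi_{h^*}>0$ and all masses are positive, then each block in (1) tends to its E step value, rescaled to the mass of that block. In this case $\bar c_*>0$ for each of these blocks, and the error is $O(e^{-\rho t})$ whenever $0<\rho<\kappa\min\bar c_*$, the minimum being over these blocks.*

**Theorem 4.** *Hold $\alpha,\beta,\gamma,\xi$ at positive values. From any nonnegative initial condition, the species $\theta,\psi$ converge exponentially fast to an equilibrium. Each block $\theta_g$ tends to its mass times its M step value. So does each block $\psi_h$, provided $v^*$ occurs in the observed sequence.*

Thus exponential convergence holds with no hypothesis beyond those in [1]. The extra conditions concern only the value of the limit and the explicit rate.

**Example 1.** Let $V=\{1,2\}$ and observe $(1,2)$. Take $\pi$ and all the vectors $\theta_g,\alpha_l,\beta_l,\xi_1$ to be uniform probability vectors. For all $h$ put $\gamma_{1h}=1$, $\gamma_{2h}=2$ and $\psi_h=(1/3,2/3)$. Every block is proportional to its target, so this is a positive fixed point of (2). Yet a full Baum-Welch iteration from $(\theta,\psi)$ returns $\psi_h=(1/2,1/2)$. The unequal masses of $\gamma_1$ and $\gamma_2$ make the network weight the two observations differently.

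**Example 2.** If $c_*=c_i=0$, then (2) keeps $x_i$ at its initial value, whereas the Baum-Welch update sets it to $0$. This happens to $\alpha_{12}$ when $H=\{h^*,1,2\}$ and $\pi=(0,1,0)$. It happens to $\psi_{h2}$ when $V=\{v^*,1,2\}$ and the sequence is $(1,1)$. So the limit can differ from the Baum-Welch value when $\pi_{h^*}=0$ or $v^*$ is unobserved.

## 5 Related work

The network and the four theorems are due to Singh et al. [1]. So are the balance equations behind Theorems 1 and 2 and the idea of treating the blocks one after another. Appendix A.1 is their fixed point argument, written once for all blocks.

The real difference lies in the convergence of a single block. Lemmas 1 and 2 of [1] eliminate the conservation laws and compare the spectra of the full and reduced matrices. They then invoke the spectral properties of a strongly connected Laplacian and bound a matrix exponential in the variation of constants formula. Inequality (5) below replaces all of these steps. The same authors later published a journal treatment of the scheme [2]. We have not examined its proofs, and our comparison is with [1].

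Contraction of Markov kinetics in the $\ell^1$ norm is classical, going back to Doeblin and Dobrushin [3]. Gorban [4, Proposition 1] expresses it for monomolecular networks as an annihilation of positive and negative fluxes. Zeifman et al. [5] use logarithmic norms to bound the convergence rate of chains with direct transitions to a distinguished state. Our sign computation is an instance of these ideas, and we claim no novelty for the principle. The contribution is to observe that on the stars of [1] it takes a few lines and makes the spectral analysis unnecessary.

Anderson and Joshi [6] design arithmetic reaction networks whose convergence rate does not deteriorate when modules are composed. The rate in Theorem 3 is a phenomenon of the same kind.

## 6 Discussion

The explicit exponent need not deteriorate as the sequence grows. Suppose that $\theta,\psi$ are stochastic, that all entries of $\pi,\theta,\psi$ are at least $\varepsilon>0$, and that $\beta_L$ and all blocks have mass $1$. The targets of the $\alpha$ and $\beta$ blocks then have entries in $[\varepsilon^2,1]$, so the limits of those blocks have entries at least $\varepsilon^2/|H|$. By the table, Theorem 3 applies with every $0<\rho<\kappa\varepsilon^6/|H|^2$, whatever $L$ is. The constant in front of $e^{-\rho t}$ may depend on $L$.

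When both steps run together, the blocks depend on one another cyclically and our induction does not apply. As in [1], no convergence theorem for that coupled system is proved here.

## Appendix A

### A.1 Comparing fixed points

**Proof of Theorem 1.** At a Baum-Welch fixed point each block $x$ is a scalar multiple of its target $c$. Hence $c_ix_*=c_*x_i$ for every leaf $i$, and (2) vanishes. ∎

**Proof of Theorem 2.** At a positive fixed point, (2) gives $c=(c_*/x_*)\,x$ in every block. No target is zero: that of $\alpha_1$ is nonzero because $\pi\ne0$, that of $\psi_h$ is positive at $w=v_1$, and the others are positive throughout. So $x$ is a positive multiple of $c$, which is the first assertion.

By Remark 1 and induction along (1), each block in (1) is then a positive multiple of the value that the E step computes from $(\theta,\psi)$. Rescale the $\alpha_l$ and $\beta_l$ to their E step values. Under the mass assumption, $\gamma_l$ and $\xi_l$ already equal theirs. Likewise each block $\theta_g$ or $\psi_h$ equals $c/|c|$, which is its M step value. ∎

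### A.2 Rate of convergence

We use the scalar integrating factor. Let $f\ge0$ be Lipschitz on $[0,\infty)$ and let $0<\rho<\lambda$. Then

$$
\dot f\le-\lambda f+O(e^{-\rho t})\ \text{ almost everywhere}\quad\Longrightarrow\quad f=O(e^{-\rho t}), \tag{3}
$$

as one sees by integrating $\frac{d}{dt}(e^{\lambda t}f)\le Ke^{(\lambda-\rho)t}$ from $0$ to $t$.

**Lemma 1.** *Let $x(t)\ge0$ solve (2), where $c(t)\ge0$ is continuous and $c(t)=\bar c+O(e^{-\rho t})$ for some $\rho>0$. Then $x(t)$ converges exponentially fast. If $\bar c_*>0$, the limit is $a=|x|\,\bar c/|\bar c|$. If moreover $\rho<\kappa\bar c_*$, then $x(t)=a+O(e^{-\rho t})$.*

**Proof.** Since $x$ has constant mass, it is bounded. So for every leaf $i$,

$$
\dot x_i=k_i(\bar c_ix_*-\bar c_*x_i)+O(e^{-\rho t}). \tag{4}
$$

*Case $\bar c_*>0$.* Decrease $\rho$ if necessary so that $\rho<\kappa\bar c_*$. The error $y=x-a$ also satisfies (4), because $\bar c_ia_*=\bar c_*a_i$. Put $s_i=\operatorname{sgn}y_i$, with $\operatorname{sgn}0=0$, and let $D=\sum_i|y_i|$, the center included. Each $|y_i|$ is Lipschitz, so it has a derivative almost everywhere. This derivative is $s_i\dot y_i$, even at a zero of $y_i$, where $|y_i|$ has a minimum. As $y_*=-\sum_{i\ne*}y_i$, we get

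$$
D=\sum_{i\ne*}(s_i-s_*)\,y_i,\qquad \dot D=\sum_{i\ne*}(s_i-s_*)\,\dot y_i\quad\text{almost everywhere}.
$$

Whatever the signs are,

$$
(s_i-s_*)\,y_*=s_iy_*-|y_*|\le0,\qquad (s_i-s_*)\,y_i=|y_i|-s_*y_i\ge0.
$$

Substitute (4) for $\dot y_i$, discard the terms containing $y_*$, and use $k_i\ge\kappa$ in the others. This gives

$$
\dot D\le-\kappa\bar c_*\,D+O(e^{-\rho t}). \tag{5}
$$

By (3), $D=O(e^{-\rho t})$.

*Case $\bar c_*=0$.* Summing (4) gives $\dot x_*=-\mu x_*+O(e^{-\rho t})$, where $\mu=\sum_{i\ne*}k_i\bar c_i$. If $\mu=0$, all the $\bar c_i$ vanish. If $\mu>0$, decrease $\rho$ below $\mu$, and (3) gives $x_*=O(e^{-\rho t})$. Either way, (4) shows that $\dot x=O(e^{-\rho t})$. Integrating over $[t,\infty)$ shows that $x$ converges with error $O(e^{-\rho t})$. ∎

Note that the limit of a convergent trajectory of an autonomous mass-action system is an equilibrium. Indeed, the velocity tends to the value of the vector field at the limit, and a bounded trajectory cannot have a nonzero limiting velocity.

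**Proof of Theorem 3.** Take the blocks in the order (1). The target of each is a polynomial in the earlier blocks, and is constant for the first block. Polynomials are Lipschitz on bounded sets. So if the earlier blocks converge with error $O(e^{-\rho t})$, the target does too, and by Lemma 1 the block converges exponentially fast. Induction proves the first assertion.

Now let $\pi_{h^*}$ and all masses be positive, and write $\hat x$ for the E step value of a block $x$. Since $\theta$ and $\psi$ are positive, the table gives $\hat\alpha_{lh^*}>0$ and $\hat\beta_{lh^*}>0$ for all $l$. Hence $\hat x_*>0$ for every block in (1).

Suppose the limits of the blocks before $x$ are positive multiples of their E step values. By Remark 1, $\bar c$ is a positive multiple of $\hat x$. Thus $\bar c_*>0$, and by Lemma 1 the limit of $x$ is $|x|\,\hat x/|\hat x|$. This identifies all the limits by induction. Finally, if $0<\rho<\kappa\min\bar c_*$, the last statement of Lemma 1 lets the first induction run with this same $\rho$ throughout. ∎

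**Proof of Theorem 4.** All targets are constant, so Lemma 1 applies directly to each block. For $\theta_g$ we have $c_*=\sum_{l<L}\xi_{lgh^*}>0$. For $\psi_h$ we have $c_*=\sum_{l:\,v_l=v^*}\gamma_{lh}$, which is positive when $v^*$ is observed. In these cases the limit is $|x|\,c/|c|$, the mass times the M step value. ∎
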